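\documentclass[11pt,reqno]{amsart}
\usepackage{times,amssymb,amsmath}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{algo}{Algorithm}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\T}{\mathbb T}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title[Two-step inertia can replace the extragradient step]{Two-Step Inertia Can Replace the Extragradient Step for Monotone Lipschitz Variational Inequalities in Hilbert Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove that a second inertial term changes the order of complexity of the projected gradient method. Consider variational inequalities with a $\mu$-strongly monotone, $L$-Lipschitz operator, and let $\kappa=L/\mu$. Applied to a one-step inertial point, the projected gradient map needs order $\kappa^2$ iterations to halve the error in the worst case. This holds for every constant inertial parameter and for every adaptive choice of nonnegative ones. Applied to an explicit two-step inertial point, with step size $1/(200L)$, the map needs only $O(\kappa)$ iterations, which is the optimal order. The same iteration converges weakly on every solvable problem whose operator is monotone and $L$-Lipschitz on a Hilbert space, although it has no extragradient correction. For any finite number of constant inertial terms, we characterize the schemes whose increments obey a uniform square-summability estimate on all such problems for small step sizes. They are exactly those that are asymptotically regular for the zero operator and whose parameters satisfy one explicit quadratic inequality.
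\end{abstract}

\maketitle

\section{Introduction}

Throughout, $H$ is a real Hilbert space, $C\subset H$ is a nonempty closed convex set with metric projection $P_C$, and $A:H\to H$ is $L$-Lipschitz. The variational inequality problem is to
\begin{equation}\label{vi}
\text{find } q\in C \text{ with } \ip{Aq}{y-q}\ge0\quad\text{for all } y\in C .
\end{equation}
When $A$ is $\mu$-strongly monotone, we write $\kappa=L/\mu$.

The basic method for \eqref{vi} is the projected gradient method of Goldstein \cite{Gol}:
\begin{equation}\label{pg}
x_{k+1}=Tx_k,\qquad T=P_C(I-\lambda A).
\end{equation}
For $\lambda=\mu/L^2$ the map $T$ contracts by the factor $\sqrt{1-\kappa^{-2}}$, so $O(\kappa^2)$ iterations halve the error. If $A$ is only monotone, \eqref{pg} can diverge. Korpelevich \cite{Kor} removed this defect by a second evaluation of $A$ and a second projection. Tseng \cite{Tse} kept a single projection:
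\begin{equation}\label{tseng}
y_k=Tx_k,\qquad x_{k+1}=y_k-\lambda(Ay_k-Ax_k).
\end{equation}
These extragradient methods converge weakly on solvable monotone problems and halve the error in $O(\kappa)$ iterations on strongly monotone ones. This order is optimal among first-order methods of the usual linear-span type \cite{ZHZ}. Malitsky's reflected gradient and golden ratio methods \cite{Mal1,Mal2} evaluate $A$ only once per iteration, but they modify $T$ by evaluating $A$ at one point and stepping from another. For recent work on such schemes, see \cite{CLY,She,STV}.

Inertia, which originates with Polyak \cite{Pol1}, can be added without modifying $T$. The one-step inertial method is
\begin{equation}\label{one}
w_k=x_k+\theta_k(x_k-x_{k-1}),\qquad x_{k+1}=P_C(w_k-\lambda_kAw_k).
\end{equation}
It is known to converge for cocoercive $A$ and suitable parameters \cite{LP}. Polyak \cite{Pol2} suggested that a longer memory might be faster, and Poon and Liang \cite{PL} gave an example for another splitting method in which two inertial terms help and one does not. Multi-step schemes were analysed in \cite{CG,IS,LFP}. Recently, Peng, Luo and Adamu \cite{PLA} studied the two-step inertial Tseng method
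\begin{equation}\label{pla}
\begin{cases}
w_k=x_k+\alpha(x_k-x_{k-1})+\beta(x_{k-1}-x_{k-2}),\\
y_k=P_C(w_k-\lambda_kAw_k),\\
x_{k+1}=y_k-\lambda_k(Ay_k-Aw_k),
\end{cases}
\end{equation}
and its weak convergence for a class of quasimonotone problems. Their parameters satisfy $\beta\le0\le\alpha$ and $\alpha-\beta<1$.

\begin{remark}\label{question}
Acceleration is the reason given in \cite{PLA} for the second inertial term, but no rate is proved there. Convergence comes from the last line of \eqref{pla}, and the inertia is kept small enough not to destroy it. This leaves open whether the second term can achieve anything for \eqref{vi} that the first cannot.
\end{remark}

We answer this question by deleting the last line of \eqref{pla}. What remains is
\begin{equation}\label{two}
x_{k+1}=T\big(x_k+\alpha(x_k-x_{k-1})+\beta(x_{k-1}-x_{k-2})\big).
\end{equation}
The results are as follows.

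\begin{itemize}
\item \emph{One inertial term does not accelerate.} On a linear problem in the plane with $\kappa\ge2$, method \eqref{one} needs order $\kappa^2$ iterations to halve the error, whatever rule selects $\lambda_k$ and $\theta_k\ge0$. With constant parameters, inertia of either sign cannot improve the factor $\sqrt{1-\kappa^{-2}}$ (Theorem \ref{thm:one}).

\item \emph{Two inertial terms give the optimal order.} For $\alpha=2/3$, $\beta=-2/3$ and $\lambda=1/(200L)$, method \eqref{two} halves the error in $O(\kappa)$ iterations on every strongly monotone problem. On every solvable problem with $A$ monotone on $H$, it converges weakly and its averages have gap $O(1/k)$ (Theorems \ref{thm:conv} and \ref{thm:two}).

\item \emph{There is an exact criterion for every finite memory.} We characterize the constant-parameter inertial schemes whose increments obey a uniform square-summability estimate on monotone problems for small step sizes (Theorem \ref{thm:char}). All of them have the guarantees just listed, for a suitable step size proportional to $1/L$. For \eqref{two} with $\alpha\le1$ and $\beta\ge-5/6$, the criterion reads
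\[
\alpha-\beta>1+2(\alpha+\beta)^2 .
\]
It forces the signs $\beta<0<\alpha$, but it excludes the whole range $|\alpha|+|\beta|<1$.
\end{itemize}

The closest earlier results on inertia alone concern unconstrained problems. The one-step heavy-ball method with negative momentum has complexity of order $\kappa^{3/2}$ \cite{ZBLG,ZW}. For linear equations, multi-step methods can be fitted to the shape of the spectrum \cite{Azi,NV}, and complex momentum solves bilinear games \cite{Lor}. We know of no earlier convergence theorem for \eqref{two} on the class of all monotone Lipschitz problems.

The proofs borrow three ideas from control theory. The multipliers are of Zames--Falb type \cite{ZF}, as used for optimization in \cite{LRP}. The continuation argument is modelled on \cite{MR}. The passage from the absence of a multiplier to a nonconvergent orbit is in the spirit of \cite{KS}; see also the cycles in \cite{GTD}. Testing a projection inequality at a later iterate is a device of \cite{Mal1,Mal2}.

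\section{Preliminaries}

This section fixes the notation and collects three lemmas.

\begin{definition}
The operator $A$ is \emph{$L$-Lipschitz} if $\|Ax-Ay\|\le L\|x-y\|$ for all $x,y\in H$. It is \emph{$\mu$-strongly monotone}, where $\mu>0$, if $\ip{Ax-Ay}{x-y}\ge\mu\|x-y\|^2$ for all $x,y\in H$. It is \emph{monotone} if the last inequality holds with $\mu=0$.
\end{definition}

For a proper lower semicontinuous convex function $g$, the relation $x=\prox_gu$ means $u-x\in\partial g(x)$. The indicator function of $C$ has $\prox_g=P_C$.

\begin{lemma}[see \cite{BC}]\label{lem:std}
Let $g$ be proper, lower semicontinuous and convex.
\begin{enumerate}
\item[(i)] The maps $\prox_g$ and $I-\prox_g$ are nonexpansive.
\item[(ii)] A point $x\in C$ equals $P_Cu$ if and only if $\ip{x-u}{x-y}\le0$ for all $y\in C$.
\item[(iii)] If $A$ is monotone and continuous, $e_k\in Ax_k+\partial g(x_k)$, $e_k\to0$ and $x_k\rightharpoonup x$, then $0\in Ax+\partial g(x)$.
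\end{enumerate}
\end{lemma}

Let $\Phi$ be the class of lower semicontinuous convex functions $\varphi:H\to[0,\infty]$ with $\varphi(0)=0$. Each of them satisfies $\prox_\varphi0=0$.

\begin{lemma}\label{lem:tau}
If $\varphi\in\Phi$ and $\tau\in[0,1]$, then $\tau\prox_\varphi=\prox_{\varphi_\tau}$ for some $\varphi_\tau\in\Phi$.
\end{lemma}

\begin{proof}
For $\tau=0$ take the indicator of $\{0\}$. For $\tau>0$ take $\varphi_\tau(x)=\tau\varphi(x/\tau)+\frac{1-\tau}{2\tau}\|x\|^2$. If $x=\tau\prox_\varphi u$, then $u-x=(u-x/\tau)+\frac{1-\tau}{\tau}x\in\partial\varphi_\tau(x)$.
\end{proof}

Let $\T$ be the unit circle. All Laurent polynomials $P(z)=\sum_jP_jz^j$ below have real coefficients. We put $\|P\|_\infty=\max_\T|P|$, and we let $P$ act on a sequence $(d_k)$ in $H$ by
\[
(Pd)_k=\sum_jP_jd_{k-j}.
\]
For $j\in\mathbb Z$, let $D_j$ be the Laurent polynomial $(1-z^j)/(1-z)$. Then $D_j(1)=j$ and $\|D_j\|_\infty=|j|$. If $d_k=x_k-x_{k-1}$, then $(D_jd)_k=x_k-x_{k-j}$.

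\begin{lemma}\label{lem:parseval}
Let $r\ge1$ be an integer, and let $X_i,Y_i$ be finitely many Laurent polynomials with exponents in $(-r/2,r/2)$. Suppose that $\re\sum_iX_i\overline{Y_i}\ge\varepsilon$ on $\T$. Then there is $K$ such that, for every sequence $(d_k)_{k\ge1}$ in a real Hilbert space and every $N\ge r$,
\[
\sum_{k=r}^N\sum_i\ip{(X_id)_k}{(Y_id)_k}\ge\varepsilon\sum_{k=r}^N\|d_k\|^2-K\sum_{j\in I_N}\|d_j\|^2,
\]
where $I_N=\{j:|j-r|<r\text{ or }|j-N|<r\}$.
\end{lemma}

\begin{proof}
Let $\tilde d_k=d_k$ for $r\le k\le N$, and $\tilde d_k=0$ for all other $k\in\mathbb Z$. Put $\hat d(z)=\sum_k\tilde d_kz^k$, with values in the complexified space. Parseval's identity, with normalized arc length on $\T$, gives
\[
\sum_{k\in\mathbb Z}\sum_i\ip{(X_i\tilde d)_k}{(Y_i\tilde d)_k}
=\int_\T\Big(\re\sum_iX_i\overline{Y_i}\Big)\|\hat d\|^2\ge\varepsilon\sum_{k=r}^N\|d_k\|^2 .
\]
The left side differs from the sum in the lemma only in terms with $|k-r|<r/2$ or $|k-N|<r/2$. Their number is bounded, and they involve only vectors $d_j$ with $j\in I_N$.
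\end{proof}

\section{The proposed algorithm}

We treat the more general mixed problem of finding $q$ with $0\in Aq+\partial g(q)$, and we denote its solution set by $\Omega$. Problem \eqref{vi} is the case in which $g$ is the indicator of $C$.

\begin{assumption}\label{A1}
(i) The function $g:H\to(-\infty,\infty]$ is proper, lower semicontinuous and convex. (ii) The operator $A$ is monotone and $L$-Lipschitz on $H$. (iii) $\Omega\ne\emptyset$.
\end{assumption}

The following scheme has the multi-step form considered in \cite{LFP} for minimization.

\begin{algo}\label{alg}
\ \\
\textbf{Initialization:} Fix $p\ge1$, real parameters $\alpha_1,\dots,\alpha_p$ and $\gamma_1,\dots,\gamma_p$, a step size $\lambda>0$, and points $x_{-p},\dots,x_0\in H$. Write $d_k=x_k-x_{k-1}$ and set $k=0$.\\
\textbf{Step 1:} Form
\[
w_k=x_k+\sum_{i=1}^p\alpha_id_{k+1-i},\qquad v_k=x_k+\sum_{i=1}^p\gamma_id_{k+1-i}.
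\]
\textbf{Step 2:} Compute $x_{k+1}=\prox_{\lambda g}(w_k-\lambda Av_k)$, increase $k$ by one and return to Step 1.
\end{algo}

A sequence produced in this way is called a \emph{run}. Method \eqref{two} is the case $p=2$, $\alpha_1=\gamma_1=\alpha$, $\alpha_2=\gamma_2=\beta$. Put
\begin{equation}\label{Delta}
m=1-\sum_i\alpha_i,\qquad \ell=1-\sum_i\gamma_i,\qquad
\Delta=1-\sum_i(2i+1)\alpha_i-2m\ell .
\end{equation}

\begin{assumption}\label{A2}
(a) $\Delta>0$. (b) For every nonempty closed convex subset $C$ of every real Hilbert space, each sequence with $x_{k+1}=P_Cw_k$ satisfies $\|d_k\|\to0$.
\end{assumption}

Part (b) involves neither the operator nor the step size. We shall show that Assumption \ref{A2} is equivalent to the following property, which is the basic estimate satisfied by extragradient methods.

\begin{definition}\label{def:eff}
The parameters $(\alpha_i,\gamma_i)$ are \emph{efficient} if there are $h,K>0$ with the following property. For every problem \eqref{vi} satisfying Assumption \ref{A1}, in any real Hilbert space, every run with $\lambda L\le h$ satisfies
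\[
\sum_{k\ge1}\|d_k\|^2\le K\max_{0\le i\le p}\|x_{-i}-q\|^2\qquad\text{for all }q\in\Omega .
\]
\end{definition}

The analysis uses the polynomials
\[
Q=1-\sum_i\alpha_iz^i,\quad \Gamma=1-\sum_i\gamma_iz^i,\quad U=\sum_i\alpha_iD_i,\quad V=1-(1-z)\Gamma .
\]
They satisfy $Q=m+(1-z)U$ and $\Gamma(1)=\ell$, and
\begin{equation}\label{ids}
x_k-w_{k-1}=(Qd)_k,\qquad x_k-v_{k-1}=(\Gamma d)_k,\qquad v_{k-1}-v_{k-2}=(Vd)_k .
\end{equation}

\begin{definition}
A \emph{multiplier} is a finite sum $M=\sum_{j\ne0}c_jD_j$ with all $c_j\ge0$ and $M(1)=-\ell$. It is \emph{positive} if the function
\[
F_M=\frac m2-\re(zU)+\re(Q\overline M)
\]
is strictly positive on $\T$. In that case we put
\begin{equation}\label{hM}
E=\frac{M+\Gamma}{1-z},\qquad h_M=\frac{\min_\T F_M}{\|V\|_\infty\|E\|_\infty}.
\end{equation}
\end{definition}

Since $M(1)+\Gamma(1)=0$, the quotient $E$ is a Laurent polynomial. It is nonzero because the constant coefficient of $M+\Gamma$ is at least $1$. Also $V(1)=1$, so $h_M$ is well defined. Every multiplier satisfies
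\begin{equation}\label{F1}
F_M(1)=\frac m2-\sum_ii\alpha_i-m\ell=\frac\Delta2 .
\end{equation}

\section{Convergence analysis}

\begin{lemma}\label{lem:mult}
Let $\Delta>0$. Suppose that Assumption \ref{A2}(b) holds, or that $\re Q>0$ on $\T$. Then $m>0$ and a positive multiplier exists.
\end{lemma}

\begin{proof}
If $\re Q>0$, then $m=Q(1)>0$. If $m\le0$, then $Q$ has a zero $z_0\in(0,1]$, since $Q(0)=1$. The increments $d_k=z_0^{-k}$ then violate Assumption \ref{A2}(b) for $C=H=\mathbb R$. So $m>0$ under either hypothesis.

Suppose that no multiplier is positive. In the space of continuous real functions on $\T$, the functions $F_M$ form a nonempty convex set that misses the open cone of strictly positive functions. By the Hahn--Banach and Riesz theorems, there is a probability measure $\nu_0$ on $\T$ with
\begin{equation}\label{sep}
\int F_M\,d\nu_0\le0\qquad\text{for every multiplier }M .
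\end{equation}
Let $\nu$ be the restriction of $\nu_0$ to $\T\setminus\{1\}$. By \eqref{F1} and $\Delta>0$, we have $\nu\ne0$. Put
\[
t_j=\int\re(Q\overline{D_j})\,d\nu\qquad(j\in\mathbb Z).
\]
If $ij<0$, then $D_i/|i|+D_j/|j|$ vanishes at $1$. Adding any positive multiple of it to a multiplier therefore gives a multiplier, and \eqref{sep} yields
\[
\frac{t_i}{|i|}+\frac{t_j}{|j|}\le0\qquad(ij<0).
\]
The functions $D_i/|i|$ are bounded by $1$ and tend to $0$ on $\T\setminus\{1\}$ as $|i|\to\infty$. By dominated convergence $t_i/|i|\to0$. Hence $t_j\le0$ for every $j$. If $\re Q>0$, this contradicts $t_1=\int\re Q\,d\nu>0$.

To contradict Assumption \ref{A2}(b), let $H=L^2(\nu;\mathbb C)$ with the inner product $\re\int f_1\overline{f_2}\,d\nu$. Put $x_k=-D_{-k}\in H$ for $k\in\mathbb Z$, and let $C$ be the closed convex hull of these points. Then $d_k=z^{-k}$, so $(Pd)_k=Pz^{-k}$ for every Laurent polynomial $P$. Consequently
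\[
\ip{x_k-w_{k-1}}{x_k-x_{k-j}}=t_j\le0\qquad\text{for all }j,k .
\]
Lemma \ref{lem:std}(ii) gives $x_k=P_Cw_{k-1}$. But $\|d_k\|^2=\nu(\T)>0$ for all $k$.
\end{proof}

For the next two lemmas, assume $m>0$, and fix a positive multiplier $M$ and a number $h\in(0,h_M)$. Constants $K,K_1,K_2$, and those implicit in $O(\cdot)$, depend only on the parameters, $M$ and $h$. The value of $K$ may change from line to line. A \emph{normalized run} is a sequence with
\[
x_k=\prox_\varphi(w_{k-1}-Bv_{k-1})\qquad(k\ge1),
\]
where $\varphi\in\Phi$, and $B:H\to H$ is monotone and $h$-Lipschitz with $B0=0$. For such a run put
\begin{gather*}
f_k=Bv_{k-1},\qquad n_k=-(Qd)_k-f_k\in\partial\varphi(x_k),\qquad R_k=\max_{0\le i\le p}\|x_{k-i}\|,\\
\sigma_k=\|d_k\|^2+\ip{n_k}{x_k}+\ip{f_k}{v_{k-1}},\qquad S_N=\sum_{k=1}^N\sigma_k .
\end{gather*}
The three terms of $\sigma_k$ are nonnegative, and $0\le\varphi(x_k)\le\ip{n_k}{x_k}\le\sigma_k$. The map $(x_{k-p},\dots,x_k)\mapsto w_k-Bv_k$ vanishes at $0$. For the maximum norm it has a Lipschitz constant $\Lambda\ge1$ that depends only on the parameters and $h$. By Lemma \ref{lem:std}(i),
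\begin{equation}\label{crude}
R_k\le\Lambda R_{k-1},\qquad \sigma_k\le KR_{k-1}^2 .
\end{equation}

\begin{lemma}\label{lem:energy}
There are an integer $r$ and a constant $K_1>0$ such that every normalized run satisfies
\begin{equation}\label{energy}
R_N^2+S_N\le K_1\big(R_0^2+S_{N+r}-S_{N-r}\big)\qquad(N\ge r).
\end{equation}
\end{lemma}

\begin{proof}
Choose $r>2p+2$ so that $(-r/2,r/2)$ contains all exponents of $M$, $E$ and $zE$, and all $j$ with $c_j\ne0$. Write $W=R_0^2+S_{N+r}-S_{N-r}$. By \eqref{crude}, $\sum_{j\in I_N}\sigma_j=O(W)$. Define
\[
y_k=x_k+(Md)_k=v_{k-1}+(Ed)_k-(Ed)_{k-1},
\]
where the second equality follows from \eqref{ids} and \eqref{hM}. We estimate the three parts of the identity
\begin{equation}\label{zero}
\sum_{k=r}^N\ip{n_k+(Qd)_k+f_k}{y_k}=0 .
\end{equation}
All sums over $k$ in this proof have this range.

First, the subgradient inequality gives
\[
\ip{n_k}{y_k}\ge\ip{n_k}{x_k}+\sum_jc_j\big(\varphi(x_k)-\varphi(x_{k-j})\big).
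\]
After summation over $k$, the differences leave a bounded number of values $\varphi(x_i)$ with $i\in I_N$. Hence
\begin{equation}\label{part1}
\sum_k\ip{n_k}{y_k}\ge\sum_k\ip{n_k}{x_k}-O(W).
\end{equation}

Second, $Q=m+(1-z)U$ gives
\begin{align*}
\ip{(Qd)_k}{x_k}={}&\frac m2\big(\|x_k\|^2-\|x_{k-1}\|^2+\|d_k\|^2\big)\\
&+\ip{(Ud)_k}{x_k}-\ip{(Ud)_{k-1}}{x_{k-1}}-\ip{(Ud)_{k-1}}{d_k}.
\end{align*}
By Young's inequality, $|\ip{(Ud)_N}{x_N}|\le\frac m8\|x_N\|^2+O(W)$. Thus
\begin{equation}\label{part2}
\begin{split}
\sum_k\ip{(Qd)_k}{y_k}\ge{}&\frac{3m}8\|x_N\|^2-O(W)\\
&+\sum_k\Big(\frac m2\|d_k\|^2-\ip{(Ud)_{k-1}}{d_k}+\ip{(Qd)_k}{(Md)_k}\Big).
\end{split}
\end{equation}

Third, summation by parts gives
\begin{align*}
\sum_k\ip{f_k}{y_k}={}&\sum_k\ip{f_k}{v_{k-1}}+\ip{f_N}{(Ed)_N}-\ip{f_{r-1}}{(Ed)_{r-1}}\\
&-\sum_k\ip{f_k-f_{k-1}}{(Ed)_{k-1}} .
\end{align*}
Since $\|f_N\|\le h(\|x_N\|+\|(\Gamma d)_N\|)$, the two boundary terms together are at least $-\frac m8\|x_N\|^2-O(W)$. Moreover,
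\begin{equation}\label{consec}
\|f_k-f_{k-1}\|\le h\|v_{k-1}-v_{k-2}\|=h\|(Vd)_k\| .
\end{equation}
With $\rho=\|E\|_\infty/\|V\|_\infty$, it follows that
\begin{equation}\label{part3}
\begin{split}
\sum_k\ip{f_k}{y_k}\ge{}&\sum_k\ip{f_k}{v_{k-1}}-\frac m8\|x_N\|^2-O(W)\\
&-\frac h2\sum_k\big(\rho\|(Vd)_k\|^2+\rho^{-1}\|(Ed)_{k-1}\|^2\big).
\end{split}
\end{equation}

Apply Lemma \ref{lem:parseval} to the sum of the last lines of \eqref{part2} and \eqref{part3}. The corresponding function on $\T$ is
\[
F_M-\frac h2\big(\rho|V|^2+\rho^{-1}|E|^2\big)\ge\varepsilon:=(h_M-h)\|V\|_\infty\|E\|_\infty>0 .
\]
Together with \eqref{zero} and \eqref{part1}, this yields
\[
\frac m4\|x_N\|^2+\sum_k\big(\varepsilon\|d_k\|^2+\ip{n_k}{x_k}+\ip{f_k}{v_{k-1}}\big)=O(W).
\]
Finally, $S_{r-1}=O(R_0^2)$ and $R_N^2\le2\|x_N\|^2+O(W)$.
\end{proof}

The right side of \eqref{energy} involves later iterates, so this inequality alone does not exclude exponential growth. The next lemma does.

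\begin{lemma}\label{lem:bound}
There is $K_2\ge1$ such that every normalized run satisfies
\begin{equation}\label{bound}
\sum_{k\ge1}\sigma_k\le2K_1R_0^2,\qquad R_N\le K_2R_0\quad(N\ge0).
\end{equation}
\end{lemma}

\begin{proof}
Put $\vartheta=(1+1/(2K_1))^{1/(2r)}>1$ and $K_2=\max\{\Lambda^r,\sqrt{K_1(1+2K_1)}\}$.

\emph{Step 1. If $\sup_NR_N^2/\vartheta_1^N<\infty$ for some $\vartheta_1\in(1,\vartheta)$, then \eqref{bound} holds.}
Suppose that $S_N>2K_1R_0^2$ for some $N$, and hence for all large $N$. For these $N$, \eqref{energy} gives $S_N\le2K_1(S_{N+r}-S_{N-r})$. As $S_N\ge S_{N-r}$, we get $S_{N+r}\ge\vartheta^{2r}S_{N-r}$. Thus $\liminf S_N/\vartheta^N>0$. On the other hand, $S_N/\vartheta_1^N$ is bounded by \eqref{crude}. This contradiction proves the first bound in \eqref{bound}. The second follows from \eqref{energy} for $N\ge r$ and from \eqref{crude} for $N<r$.

\emph{Step 2. Continuation.}
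Fix $\varphi$ and $B$. For $\tau\in[0,1]$, a \emph{$\tau$-run} is a sequence with arbitrary initial points and
\[
x_k=\tau\prox_\varphi(w_{k-1}-Bv_{k-1}).
\]
By Lemma \ref{lem:tau} it is a normalized run, so Step 1 applies with the same constants. Call $\tau$ \emph{good} if every $\tau$-run satisfies \eqref{bound}. A $0$-run vanishes for $k\ge1$, so $0$ is good.

Choose an integer $J\ge1$ with $(K_2+1)^{2/J}<\vartheta$. Let $\tau$ be good, and let $\tau'\in[0,1]$ satisfy $|\tau'-\tau|\le1/(J\Lambda^J)$. Compare a $\tau'$-run $(x'_k)$ with the $\tau$-run $(x_k)$ that has the same initial points. The numbers $e_k=\max_{0\le i\le p}\|x'_{k-i}-x_{k-i}\|$ satisfy
\[
e_0=0,\qquad e_k\le\Lambda e_{k-1}+|\tau'-\tau|\Lambda^kR_0 .
\]
Hence $e_J\le J\Lambda^J|\tau'-\tau|R_0\le R_0$, and so $R'_J\le(K_2+1)R_0$. Every tail of a $\tau'$-run is a $\tau'$-run, so $R'_{nJ}\le(K_2+1)^nR_0$ for all $n$. By \eqref{crude}, Step 1 applies with $\vartheta_1=(K_2+1)^{2/J}$, and $\tau'$ is good. Since $J$ does not depend on $\tau$, finitely many such moves show that $1$ is good.
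\end{proof}

\begin{theorem}\label{thm:conv}
Suppose that $m>0$ and that $M$ is a positive multiplier; by Lemma \ref{lem:mult}, Assumption \ref{A2} provides this. Let $0<h<h_M$. There is a constant $K$, depending only on the parameters, $M$ and $h$, with the following property. Let Assumption \ref{A1} hold, let $(x_k)$ be a run of Algorithm \ref{alg} with $\lambda L\le h$, let $q\in\Omega$, and put $R=\max_{0\le i\le p}\|x_{-i}-q\|$. Then:
\begin{enumerate}
\item[(a)] $\sup_k\|x_k-q\|^2+\sum_{k\ge1}\|d_k\|^2\le KR^2$, and $(x_k)$ converges weakly to a point of $\Omega$.
\item[(b)] For $\bar x_N=\frac1N\sum_{k=1}^Nx_k$ and every $y$ with $g(y)<\infty$,
\[
\ip{Ay}{\bar x_N-y}+g(\bar x_N)-g(y)\le\frac{KR\,(R+\|y-q\|)}{\lambda N}.
\]
\item[(c)] If $A$ is $\mu$-strongly monotone, then $\|x_k-q\|\le Ke^{-\lambda\mu k/K}R$ for all $k\ge0$.
\end{enumerate}
In particular, in case (c) with $\lambda=h/L$, the error is at most $\epsilon R$ after $O(\kappa\log(2/\epsilon))$ iterations, for every $\epsilon\in(0,1)$.
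\end{theorem}

\begin{proof}
The sequence $(x_k-q)$ is a normalized run for
\[
\varphi(x)=\lambda\big(g(q+x)-g(q)+\ip{Aq}{x}\big),\qquad Bv=\lambda\big(A(q+v)-Aq\big).
\]
Here $\varphi\ge0$ because $-Aq\in\partial g(q)$.

(a) The estimate follows from Lemma \ref{lem:bound}. Let $\eta_k=-\lambda^{-1}(Qd)_k-Av_{k-1}$, which belongs to $\partial g(x_k)$. Since $d_k\to0$, \eqref{ids} gives $Ax_k+\eta_k\to0$. By Lemma \ref{lem:std}(iii), all weak cluster points of the bounded sequence $(x_k)$ lie in $\Omega$.

Let $q_1,q_2$ be two of them. The quantity $\sigma_k$ formed with the solution $q_i$ equals
\[
\|d_k\|^2+\lambda\ip{\eta_k}{x_k}+\lambda\ip{Av_{k-1}}{v_{k-1}}+\ip{(Qd)_k}{q_i}+\lambda\ip{(\Gamma d)_k}{Aq_i},
\]
and it is summable by Lemma \ref{lem:bound}. By subtraction, the series
\[
\sum_k\big(\ip{(Qd)_k}{q_1-q_2}+\lambda\ip{(\Gamma d)_k}{Aq_1-Aq_2}\big)
\]
converges. Since $d_k\to0$, its $N$th partial sum differs from
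\[
\ip{x_N}{m(q_1-q_2)+\lambda\ell(Aq_1-Aq_2)}
\]
by a convergent sequence. So this inner product has a limit. Evaluating the limit along subsequences that converge weakly to $q_1$ and to $q_2$ gives
\[
m\|q_1-q_2\|^2+\lambda\ell\ip{Aq_1-Aq_2}{q_1-q_2}=0 .
\]
The last inner product is nonnegative because $A$ is monotone. It is nonpositive because $-Aq_i\in\partial g(q_i)$. Hence $q_1=q_2$.

For (b) and (c), translate so that $q=0$, and use the notation of normalized runs.

(b) The subgradient inequality and the monotonicity of $B$ give
\begin{align*}
\varphi(x_k)-\varphi(y)+\ip{By}{x_k-y}
&\le\ip{n_k}{x_k-y}+\ip{f_k}{v_{k-1}-y}+\ip{By}{(\Gamma d)_k}\\
&\le\sigma_k+\ip{(Qd)_k}{y}+\ip{By}{(\Gamma d)_k}.
\end{align*}
The left side equals $\lambda(g(x_k)-g(y)+\ip{Ay}{x_k-y})$. The sums of $(Qd)_k$ and of $(\Gamma d)_k$ over $1\le k\le N$ telescope, so they have norm $O(R)$. Also $\|By\|\le h\|y\|$. Now sum over $k$ and use \eqref{bound} and the convexity of $g$.

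(c) Here $\sigma_k\ge\|d_k\|^2+\lambda\mu\|v_{k-1}\|^2$ and $\lambda\mu\le h$. By \eqref{ids},
\[
R_k^2\le K\Big(\|v_{k-1}\|^2+\sum_{i=0}^p\|d_{k-i}\|^2\Big).
\]
Thus \eqref{bound} gives $\lambda\mu\sum_{k\ge1}R_k^2\le KR_0^2$. Applied to tails of the run, it also gives $R_N\le K_2R_k$ for $k\le N$. Therefore $N\lambda\mu R_N^2\le KR_0^2$. So there is an integer $N=O(1/(\lambda\mu))$, independent of the initial points, with $R_N\le R_0/2$. Iterating gives $R_k\le K_22^{-\lfloor k/N\rfloor}R_0$, which proves (c).
\end{proof}

\begin{remark}
Weak convergence does not require knowledge of $L$. Start from $x_{-p}=\dots=x_0$ with any $\lambda>0$. Whenever
\[
\lambda\|Av_k-Av_{k-1}\|>h\|v_k-v_{k-1}\|\qquad\text{or}\qquad\lambda\|x_k-x_0\|>1,
\]
halve $\lambda$ and start again from $x_0$. By the Lipschitz condition and Theorem \ref{thm:conv}(a), neither event occurs once $\lambda$ is small, so there is a last run. It is bounded and satisfies \eqref{consec}. That inequality is the only place in Lemma \ref{lem:energy} where the Lipschitz constant has to be small. Hence \eqref{energy} holds for this run, with a constant that also depends on $\lambda L$. Step 1 of Lemma \ref{lem:bound} gives $\sum_k\sigma_k<\infty$ for every solution, and the proof of weak convergence is unchanged.
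\end{remark}

We turn to necessity. Regard $\mathbb C$ as the Euclidean plane. The operator $Ax=ax$ is $|a|$-Lipschitz and satisfies $\ip{Ax}{x}=(\re a)|x|^2$.

\begin{lemma}\label{lem:root}
Let $m>0$. There is a function
\[
u(s)=-\frac sm+\frac{\Delta}{2m^3}s^2+O(|s|^3),
\]
analytic near $s=0$, such that $x_k=e^{ku(s)}$ is a run for $H=C=\mathbb C$ and $\lambda Ax=sx$.
\end{lemma}

\begin{proof}
By \eqref{ids}, $x_k=e^{ku}$ is a run exactly when $z=e^{-u}$ solves
\begin{equation}\label{chareq}
(1-z)Q(z)+sV(z)=0 .
\end{equation}
We have $(1-z)Q(z)=mu-(\frac m2-\sum_ii\alpha_i)u^2+O(|u|^3)$ and $V(z)=1-\ell u+O(|u|^2)$. So \eqref{chareq} reads $-s=mu-\frac\Delta2u^2+O(|u|^3)$. Now apply the inverse function theorem.
\end{proof}

\begin{theorem}\label{thm:char}
For every $p\ge1$ and all real parameters $(\alpha_i,\gamma_i)$, the following are equivalent:
\begin{enumerate}
\item[(i)] the parameters are efficient;
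\item[(ii)] Assumption \ref{A2} holds;
\item[(iii)] $m>0$ and a positive multiplier exists.
\end{enumerate}
If $\re Q>0$ on $\T$, each of them is equivalent to $\Delta>0$.

If instead $m>0$ and $\Delta<0$, there is $K$, depending only on the parameters, with the following property. For all $\lambda,\mu,L>0$ with $\kappa\ge K$, some $\mu$-strongly monotone, $L$-Lipschitz linear operator on $H=C=\mathbb C$ has a run with $|x_k|\ge e^{-Kk/\kappa^2}|x_0|>0$ for all $k\ge0$.
\end{theorem}

\begin{proof}
Lemma \ref{lem:mult} gives (ii)$\Rightarrow$(iii), and Theorem \ref{thm:conv}(a) gives (iii)$\Rightarrow$(i).

Assume (i). Taking $A=0$ gives Assumption \ref{A2}(b), and hence $m>0$ as in Lemma \ref{lem:mult}. Now take $Ax=ix$ and the run of Lemma \ref{lem:root} with $s=i\lambda$, and let $\lambda\downarrow0$. Its initial points tend to $1$, and
\[
|d_k|^2=|1-e^{-u}|^2e^{2k\re u},\qquad |1-e^{-u}|^2\sim\lambda^2/m^2 .
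\]
If $\Delta\le0$, then $\re u\ge-O(\lambda^3)$, so $\sum_k|d_k|^2$ is at least a positive multiple of $1/\lambda$. This contradicts (i). Thus (ii) holds. The statement for $\re Q>0$ now follows from Lemma \ref{lem:mult}.

Finally, let $m>0$ and $\Delta<0$. By \eqref{chareq}, the characteristic polynomial of the recursion for $\lambda Ax=sx$ is monic of degree $p+1$ and takes the value $s$ at $1$. If $\lambda L>2^{p+1}$, then for $A=LI$ it has a root of modulus greater than $1$, and this root gives the required run.

Suppose that $\lambda L\le2^{p+1}$. By Lemma \ref{lem:root}, there are $s_0,b_1,b_2>0$ with
\[
\re u(\xi+i\eta)\ge b_1\eta^2-b_2\xi\qquad(0\le\xi,\eta\le s_0).
\]
Let $b_3=\min\{1/2,\,2^{-p-1}s_0\}$ and $\kappa\ge1/b_3$. The operator $Ax=(\mu+ib_3L)x$ is $\mu$-strongly monotone and $L$-Lipschitz. Its run from Lemma \ref{lem:root} has
\[
\re u\ge b_1b_3^2(\lambda L)^2-\frac{b_2\lambda L}{\kappa}\ge-\frac{b_2^2}{4b_1b_3^2\kappa^2}. \qedhere
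\]
\end{proof}

We now specialize to two inertial terms.

\begin{theorem}\label{thm:two}
\ 
\begin{enumerate}
\item[(a)] For method \eqref{two}, $\Delta=\alpha-\beta-1-2(\alpha+\beta)^2$. Its parameters are efficient if $\Delta>0$ and $\alpha^2<-8\beta(1+\beta)$. In the region $\alpha\le1$, $\beta\ge-5/6$, they are efficient if and only if $\Delta>0$. If $|\alpha|+|\beta|<1$, the lower bound of order $\kappa^2$ in Theorem \ref{thm:char} applies.
\item[(b)] For method \eqref{two} with $\alpha=2/3$ and $\beta=-2/3$, the conclusions of Theorem \ref{thm:conv} hold with $h=1/200$.
\item[(c)] For the two-step heavy-ball method
\[
x_{k+1}=\prox_{\lambda g}\Big(\frac{x_k+x_{k-2}}2-\lambda Ax_k\Big),
\]
the conclusions of Theorem \ref{thm:conv} hold with every $h\in(0,1/2)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Write $z=e^{i\omega}$ and $t=\cos\omega$.

(a) The formula for $\Delta$ follows from \eqref{Delta} with $m=\ell=1-\alpha-\beta$. If $\alpha^2<-8\beta(1+\beta)$, then $\beta<0$ and the quadratic
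\[
\re Q=1+\beta-\alpha t-2\beta t^2
\]
has negative discriminant. So $\re Q>0$, and Theorem \ref{thm:char} gives the first claim. If $\Delta>0$ and $s=\alpha+\beta$, then
\[
2\alpha>1+s+2s^2\ge\tfrac78,\qquad -2\beta>1-s+2s^2\ge\tfrac78 .
\]
If also $\alpha\le1$ and $\beta\ge-5/6$, then $-8\beta(1+\beta)\ge10/9>\alpha^2$. This proves the second claim. Finally, $|\alpha|+|\beta|<1$ implies $m>0$ and $\Delta<0$.

(b) Here $Q=\Gamma=1-\frac23z+\frac23z^2$, $m=\ell=1$ and $U=-\frac23z$. Take
\[
M=D_1+\tfrac12D_{-4}=1-\tfrac12(z^{-1}+z^{-2}+z^{-3}+z^{-4}),
\]
which satisfies $M(1)=-1$. Expanding gives
\begin{align*}
6F_M&=9-7\cos\omega+7\cos2\omega-3\cos3\omega-3\cos4\omega-2\cos6\omega\\
&=1+2t+2t^2-12t^3+72t^4-64t^6 .
\end{align*}
For $0\le t\le1$ we have $2t+32t^3\ge16t^2$, and therefore
\[
6F_M=1+2t(1-t)\big(1+2t-4t^2+32t^3+32t^4\big)\ge1 .
\]
For $-1\le t\le0$,
\[
6F_M\ge1-2|t|+12|t|^3\ge1-\frac4{3\sqrt{18}}>\frac23 .
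\]
Thus $F_M\ge1/9$. Moreover,
\[
V=\tfrac53z-\tfrac43z^2+\tfrac23z^3,\qquad E=-\tfrac23z+\tfrac12(D_{-1}+D_{-2}+D_{-3}+D_{-4}).
\]
So $\|V\|_\infty\le11/3$ and $\|E\|_\infty\le17/3$, which gives $h_M\ge1/187$.

(c) Here $\alpha_1=\alpha_2=-1/2$ and $\gamma_1=\gamma_2=0$. So $Q=1+\frac12z+\frac12z^2$, $m=2$, $\ell=1$, $U=-1-\frac12z$ and $V=z$. For $M=D_{-1}=-z^{-1}$ we get $F_M=1-\frac12\cos3\omega$ and $E=-z^{-1}$. Hence $h_M=1/2$.
\end{proof}

The lower bound of Theorem \ref{thm:char} concerns fixed inertial parameters. For one inertial term we can also allow parameters that depend on $\kappa$, or nonnegative ones that depend on the whole history of the run.

\begin{theorem}\label{thm:one}
Let $L>0$ and $0\le\mu\le L/2$, and define $\delta\in[0,\pi/6]$ by $\sin\delta=\mu/L$. On $H=C=\mathbb C$ let $Ax=ax$ with $a=-iLe^{i\delta}$, so that $|a|=L$, $\re a=\mu$ and $\Omega=\{0\}$. Then method \eqref{one} has the following properties.
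\begin{enumerate}
\item[(a)] If $x_{-1}=x_0\ne0$, then for all choices of $\lambda_k\in\mathbb R$ and $\theta_k\ge0$,
\[
|x_{k+1}|\ge(1-\mu^2/L^2)\,|x_k|\qquad(k\ge0).
\]
\item[(b)] For all constants $\lambda_k=\lambda>0$ and $\theta_k=\theta\in\mathbb R$, there is a run $x_k=\rho^k$ with $|\rho|\ge\sqrt{1-\mu^2/L^2}$.
\end{enumerate}
In particular, for $\mu=0$ none of these runs converges to the solution.
\end{theorem}

\begin{proof}
Let $\Pi=\{\zeta\in\mathbb C:\re(e^{-i\delta}\zeta)\ge\cos\delta\}$. Its points have modulus at least $\cos\delta$, and $1-\lambda a\in\Pi$ for every real $\lambda$.

(a) We claim that
\begin{equation}\label{half}
\re\frac{e^{-i\delta}}{\zeta_1\zeta_2}\le\cos\delta\qquad(\zeta_1,\zeta_2\in\Pi).
\end{equation}
Write $\zeta_j=|\zeta_j|e^{i(\delta-\phi_j)}$ with $|\phi_j|<\pi/2$, so that $|\zeta_j|\ge\cos\delta/\cos\phi_j$. The left side of \eqref{half} equals $\cos\phi_3/|\zeta_1\zeta_2|$, where
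\[
\phi_3=3\delta-\phi_1-\phi_2\in(-\pi,3\pi/2).
\]
If $\cos\phi_3\le0$, there is nothing to prove. Otherwise $|\phi_3|<\pi/2$, and the concavity of $\log\cos$ gives
\[
\frac{\cos\phi_3}{|\zeta_1\zeta_2|}\le\frac{\cos\phi_1\cos\phi_2\cos\phi_3}{\cos^2\delta}\le\cos\delta .
\]

We now show by induction that $x_k\ne0$ and $\re(e^{-i\delta}x_{k-1}/x_k)\le\cos\delta$. This holds for $k=0$. If it holds for $k$, then both
\[
\zeta_1=1+\theta_k(1-x_{k-1}/x_k)\qquad\text{and}\qquad\zeta_2=1-\lambda_ka
\]
lie in $\Pi$, and $x_{k+1}=\zeta_1\zeta_2x_k$. So it holds for $k+1$ by \eqref{half}. Moreover $|x_{k+1}|\ge\cos^2\delta\,|x_k|$, as asserted.

(b) Put $\zeta=1-\lambda a\in\Pi$. If $\theta=0$, take $\rho=\zeta$. Otherwise the roots $\rho_1,\rho_2$ of $\rho^2-\zeta(1+\theta)\rho+\zeta\theta$ are nonzero, each gives a run, and
\[
(1-\rho_1)(1-\rho_2)=\lambda a,\qquad\frac1{\rho_1}+\frac1{\rho_2}=\frac{1+\theta}\theta\in\mathbb R .
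\]
The second relation implies $\im\rho_1\cdot\im\rho_2\le0$. Suppose that both roots have modulus less than $\cos\delta$. Then the arguments of $1-\rho_1$ and $1-\rho_2$ have absolute value less than $\pi/2-\delta$, and the product of these arguments is nonpositive. Their sum therefore has absolute value less than $\pi/2-\delta$. This contradicts $\arg a=\delta-\pi/2$.
\end{proof}

\begin{remark}
Assumption \ref{A2}(b) does not follow from $\Delta>0$. For \eqref{two} with $\alpha=4/3$ and $\beta=-2/3$ we have $\Delta=1/9$. The points $x_k=e^{ik\pi/3}$ satisfy $w_{k-1}-x_k=3^{-1/2}e^{-i\pi/6}x_k$. This vector is an outer normal at $x_k$ to the hexagon $C$ spanned by these points. So $x_k=P_Cw_{k-1}$ is a cycle.
\end{remark}

\begin{remark}
When $\ell\ne0$, as in Theorem \ref{thm:two}(b) and (c), one cannot replace $\partial g$ by a general maximal monotone operator. Take $Ax=ix$, and take $x\mapsto-i(1+\eta)x$ in place of $\partial g$, with $\eta$ real. Then $x_k=e^{ku}$ is a run if $z=e^{-u}$ solves $(1-z)(Q-i\lambda\Gamma)=i\lambda\eta$. For each fixed $\lambda>0$ and small $\eta$, there is a solution with
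\[
\re u=-\frac{\lambda^2\ell\eta}{m^2+\lambda^2\ell^2}+O(\eta^2).
\]
This is positive for one sign of $\eta$. So no argument that uses only the firm nonexpansiveness of the proximal map can prove Theorem \ref{thm:two}(b).
\end{remark}

\section{Conclusions}

For the projected gradient method, the question of Remark \ref{question} has a positive answer. On strongly monotone Lipschitz problems, one-step inertia with a constant or nonnegative parameter leaves the complexity at order $\kappa^2$, while a fixed two-step extrapolation reduces it to order $\kappa$. The same extrapolation gives weak convergence on solvable monotone Lipschitz problems without Tseng's correction, and it uses $A$ and $P_C$ only through the map $T$. Theorem \ref{thm:char} identifies all efficient constant parameters for every finite memory.

The rates obtained have the same order as those of extragradient methods, and the constant $1/200$ has not been optimized. Quasimonotone operators, and one-step inertia with variable parameters that may be negative, are not covered.

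\end{document}
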